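# A Note on the Size of Policies for Factored MDPs, Without Arthur-Merlin Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of a theorem of Allender, Arora, Kearns, Moore and Russell: unless PSPACE is contained in P/poly, there is a fixed family of factored Markov decision processes, with linear rewards, in which no polynomial-size circuit computes a policy within a polynomial factor of optimal. The original proof rests on IP = PSPACE. Ours uses only the fact that a Turing machine updates its tape locally. The agent guesses one bit, and the dynamics check the guess. The conclusion is also stronger: the dynamics are deterministic, and small circuits achieve no positive fraction of the optimum.

## 1 Introduction

A factored Markov decision process (MDP) describes exponentially many states with a short list of local rules. One might hope that a process with so short a description has a good policy with a short description too, however hard that policy is to find.

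Allender, Arora, Kearns, Moore and Russell [1, Theorem 1] showed that this hope fails unless PSPACE ⊆ P/poly, even if "good" means only "within a polynomial factor of optimal." Their MDP simulates the verifier of an Arthur-Merlin game, and the policy plays the prover. The gap between good and bad policies comes from the theorem that every language in PSPACE has such a game [8, 10]. A small policy is then turned into a small circuit for the language by simulating the game repeatedly and derandomizing the result.

In this note we prove the same theorem, for the same model and under the same assumption, with none of these steps. A verifier needs a prover's help because it has too little time to decide the language itself. A discounted MDP has limited memory but no deadline, so it can carry out a polynomial-space computation unaided. We ask the agent whether $x$ belongs to the language, let the dynamics compute the answer, and pay only if the agent was right. A policy that earns anything must have given the answer in its first action, so its circuit already decides the language.

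Since a wrong guess earns exactly zero, the argument excludes every approximation factor at once. This includes the exponential factor that [1, Theorem 2] obtains from a stronger assumption. Our episodes may be exponentially long, whereas those constructed in [1] have polynomial length. The theorem places no bound on this length, and we discuss the difference after the proof.

The ingredients have precedents. The closest is due to Bäckström and Jonsson [2, Construction 16], whose STRIPS plans begin by declaring a formula satisfiable or unsatisfiable and then verify the declaration, possibly at exponential length. Liberatore [6] had earlier used a choice between "sat" and "unsat" actions to rule out small exactly optimal policies for MDPs specified by circuits, assuming NP ⊄ P/poly. Jonsson and Bäckström [5] ruled out small, efficient, complete universal plans unless the polynomial hierarchy collapses. Simulating polynomial-space machines in planning problems goes back to Bylander [3], and Feng and Zhong [4] build MDPs from nondeterministic polynomial-time machines. Encoding configurations in a Bayes net, with one reward bit, is as in [1]. Our contribution is the observation that one guess, checked by the dynamics, gives the whole theorem of [1].

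## 2 DBN-MDPs and Their Policies

We use the model of [1]. A *DBN-MDP* with $n$ variables has state set $\{0,1\}^n$ and, in this note, action set $\{0,1\}$. Its transitions are given by a two-layer *dynamic Bayes net*. Each bit of the next state has a set of parents among the current state bits and the action, and a table gives its distribution for each setting of those parents. The *indegree*, or largest number of parents, must be bounded independently of $n$. The reward $r$ is a nonnegative linear function of the state.

A *policy* is a map $\pi:\{0,1\}^n\to\{0,1\}$. Given a discount factor $0<\gamma<1$, its *return* from a state $q$ is

$$V^\pi(q)=\mathrm{Exp}\Big[\sum_{t\ge1}\gamma^t\, r(q_t)\Big],$$

where $q=q_0,q_1,q_2,\ldots$ is the path followed under $\pi$. The *optimum* is $V^*(q)=\max_\pi V^\pi(q)$. Our theorems hold for any $\gamma$, whether constant or dependent on $n$.

As in [1], a policy is judged from all starting states. We say that $\pi$ *earns more than a fraction $\varepsilon$ of the optimum* if $V^\pi(q)>\varepsilon V^*(q)$ whenever $V^*(q)>0$. States with optimum zero are exempt, so that no policy fails for a trivial reason. Theorem 2 covers the alternative convention of a single designated starting state.

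## 3 Polynomial-Space Machines

Write $L(x)=1$ if $x$ belongs to the language $L\subseteq\{0,1\}^*$, and $L(x)=0$ otherwise. The language is in PSPACE if a deterministic Turing machine computes $L(x)$ using polynomially many tape cells. It is in P/poly if Boolean circuits of polynomial size, one for each input length, compute $L(x)$. (See [9].)

Our machines have one tape, infinite to the right. The head starts on the first cell and never moves off the left end. At each step we supply the machine with an *action bit*, which its transition table may consult along with the control state and the scanned symbol. Once the machine accepts or rejects, its configuration never changes.

To write down a configuration, label each cell with its tape symbol and, if the head is there, with the control state. There are finitely many labels, so we can encode them by distinct strings of some constant length $d$. Choose the code so that its first bit is 1 exactly when the label contains the accepting state.

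In one step, only the scanned symbol can change, and the head moves at most one cell. Hence we have the usual locality property:

> The next label of a cell is a fixed function of the action bit and the current labels of that cell and its two neighbors.

A missing neighbor is read as a blank cell without the head. On bit patterns that occur in no configuration, we let the function output $0^d$.

## 4 Deterministic DBN-MDPs Requiring Large Policies

We first give the construction, and then state and prove the theorem.

Let $L$ be a language in PSPACE, and let $N$ be the machine that does the following on input $x$:

1. In its first step, it stores the action bit $b$ in its finite control. It ignores all later action bits.
2. It computes $L(x)$ in polynomial space.
3. It returns its head to the first cell. It then accepts if $b=L(x)$ and rejects otherwise.

Fix an increasing integer polynomial $p$, with $p(m)>m$, such that $N$ stays within the first $p(m)$ cells on inputs of length $m$.

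The state of the DBN-MDP $M_n$ consists of the labels of the first $\lfloor n/d\rfloor$ cells, followed by fewer than $d$ spare bits that never change. Labels are updated by the local rule of Section 3, with the agent's action as the action bit. Thus every bit of the next state is a deterministic function of at most $3d+1$ parents. The reward is $1-\gamma$ times the first bit of the state, which is linear.

For $x$ of length $m$ and $n\ge d\,p(m)$, let $q_x$ be the state encoding the initial configuration of $N$ on $x$, with spare bits 0. From $q_x$, the MDP follows the computation of $N$. If the first action is $L(x)$, then $N$ accepts at some time $T\ge1$, and the return is $\sum_{t\ge T}(1-\gamma)\gamma^t=\gamma^T$. Otherwise $N$ never accepts, and the return is 0. So $V^*(q_x)>0$, and for every policy $\pi$,

$$V^\pi(q_x)>0\quad\Longleftrightarrow\quad \pi(q_x)=L(x). \tag{1}$$

**Theorem 1.** *Suppose that* PSPACE ⊄ P/poly. *Then there is a family of DBN-MDPs $M_n$, $n\ge1$, with $n$ variables, constant indegree and linear rewards, that has the following property. For every polynomial $s$, there are infinitely many $n$ for which every policy computed by a circuit of size at most $s(n)$ has return 0 from some state whose optimum is positive.*

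*In particular, for these $n$, no such policy earns more than a fraction $1/a(n)$ of the optimum, where $a$ is any positive function, polynomial or not.*

Taking $a$ to be a polynomial gives Theorem 1 of [1].

*Proof.* Build $M_n$ from a language $L$ in PSPACE but outside P/poly. Suppose the property fails for some polynomial $s$. Then for every large $n$, some circuit $C_n$ of size at most $s(n)$ has positive return from every state whose optimum is positive. Given a large $m$, put $n=d\,p(m)$. By (1),

$$C_n(q_x)=L(x)\qquad\text{for all }x\in\{0,1\}^m .$$

Each bit of $q_x$ depends on at most one bit of $x$, so it is a constant, a bit of $x$, or the negation of one. Feeding these into $C_n$ gives a circuit of size $s(d\,p(m))+O(m)$ that decides $L$ on inputs of length $m$. The finitely many remaining lengths can be handled by tables. This puts $L$ in P/poly, contrary to its choice. $\square$

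This completes the proof of the main theorem. We close with some remarks and an extension.

The choice $a(n)=2^{n-1}$ gives the conclusion of Theorem 2 of [1], which is stated there under the stronger assumption PSPACE ⊄ AM[2]. The argument also applies to value functions. The state reached from $q_x$ by action 1 has positive optimum exactly when $x\in L$, so polynomial-size circuits cannot even tell where $V^*$ vanishes.

The delay $T$ may be exponential in $n$. For constant $\gamma$ the optimum $\gamma^T$ is then very small, which does not affect a statement about ratios. A large absolute gap is also available. A deterministic path cannot repeat a state before it first accepts, so $T<2^n$. Take $\gamma=1-2^{-2n}$, which needs only $2n$ bits to write down. Then all returns lie in $[0,1]$, and at a state $q_x$ where the circuit earns 0, the optimum is

$$\gamma^T\ge 1-T\,2^{-2n}>1-2^{-n}.$$

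If one adds the requirement that episodes have polynomial length, our construction does not apply, while that of [1] does.

Finally, a single starting state suffices, because the machine can ask all of its questions in turn. Stringing all instances of one size into a single long plan is a device used by Liberatore [7] and by Bäckström and Jonsson [2].

**Theorem 2.** *Suppose that* PSPACE ⊄ P/poly. *Then the family in Theorem 1 can be chosen so that, for all large $n$, $M_n$ has a designated state $z_n$ with $V^*(z_n)>0$, and the following holds. For every polynomial $s$, there are infinitely many $n$ for which every policy computed by a circuit of size at most $s(n)$ has return 0 from $z_n$.*

*Proof.* Modify $N$ so that it keeps a copy of $x$ during step 2. After a wrong guess it rejects, as before. After a correct guess it accepts if $x=1^m$. After any other correct guess, it replaces $x$ by the lexicographically next string $x'$ of length $m$, erases everything else, and enters its initial control state with the head on the first cell. The MDP is then in state $q_{x'}$.

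This machine still uses polynomial space. Define $d$, $p$ and $M_n$ from it as before, and let $z_n=q_{0^m}$, where $m$ is the largest integer with $d\,p(m)\le n$. A policy $\pi$ has positive return from $z_n$ exactly when $\pi(q_x)=L(x)$ for all $x\in\{0,1\}^m$. Such a policy exists, so $V^*(z_n)>0$. If circuits of size $s(n)$ computed such policies for all large $n$, the substitution in the proof of Theorem 1 would put $L$ in P/poly. $\square$
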